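# An optimal dimension-free iteration bound for the extended cutting plane method with projected cutting planes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Westerlund, Eronen and Mäkelä proved that the extended cutting plane method with projected cuts finds an $\varepsilon_g$-feasible minimum of a convex mixed integer problem on a compact set in finitely many iterations. We modify the subproblem and the projection step and obtain a bound that needs no compactness and is independent of the number of continuous variables. Suppose that the continuous and integer parts of an optimal solution lie within distances $R$ and $\rho$ of a given centre, and that the constraint subgradients are bounded by $K$ in the continuous variables. Let $T=K^2R^2/\varepsilon_g^2$, and let $h\le 2^m$ be the Helly number of the admissible values of the $m$ integer variables. With $P$ projections per iteration and a small enough subproblem tolerance, $h(4T/(P+1)+\rho^2+1)$ iterations suffice. If an objective error proportional to $\varepsilon_g$ is allowed, the factor 4 disappears. The leading term $hT/(P+1)$ is then optimal, including its constant, among deterministic first-order methods with $P+1$ evaluations per iteration, provided there are at least $T$ continuous variables. The original algorithm can need exponentially many iterations. In Banach spaces, with finitely many integer assignments, weak compactness suffices for a method to stop, and it cannot be dropped.

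**KEYWORDS** Nonsmooth optimization; mixed-integer nonlinear programming; projected cutting planes; iteration complexity; Helly number

**MATHEMATICS SUBJECT CLASSIFICATIONS** 90C11; 90C25; 90C60

## 1. Introduction

The cutting plane method of Kelley [1] was carried over to smooth convex mixed integer nonlinear programming (MINLP) in [2] and to the nonsmooth case in [3]. The resulting extended cutting plane (ECP) method solves a sequence of mixed integer linear programming (MILP) problems, and these usually dominate its cost. In the PECP algorithm of Westerlund, Eronen and Mäkelä [4], up to $P$ subgradient projections are applied to each MILP solution before a cut is generated. Their main result [4, Theorem 4.5] states that, if the linear constraints define a compact set, an $\varepsilon_g$-feasible minimum is found in finitely many iterations. Their computations suggest that projections save iterations, but the theorem gives no iteration bound and no measure of the saving.

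A compactness proof of this kind yields only a packing bound, exponential in the dimension [5, Proposition 1], and Kelley's method can indeed be exponentially slow [6]. For continuous problems this is cured by level methods [7]. In high dimension the best accuracy attainable with $N$ evaluations is exactly $KR/\sqrt N$, where $K$ is a Lipschitz constant and $R$ the distance to a solution [8]. Level techniques were brought to MINLP in [9,10]. The guarantee there is finite convergence, as it is in the recent combination of ECP and outer approximation in [11]. The mirror-descent schemes of [12] need strong convexity or an additional improvement oracle.

To our knowledge, the best general evaluation bounds come from centerpoints. With $m$ integer and $d$ continuous variables, $O(2^md(m+d)\log(1/\varepsilon))$ evaluations suffice on a box [13], and $\Omega(2^md\log(1/\varepsilon))$ are needed [14]. The conjecture of Oertel that would have narrowed this gap was recently disproved [15]. These bounds grow with $d$. The dependence on $d$ can be removed by running a subgradient method for every integer assignment that an outer method visits. This multiplies $K^2R^2/\varepsilon^2$ by the number of visits, for which the bound of [13] is $O(2^mm\log B)$ when each integer variable has $B$ values.

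In this paper we determine the leading term of the complexity for large $d$, and we attain it with a variant of PECP. Let $h\le 2^m$ be the Helly number of the integer assignments, and let $\rho$ bound the distance to the integer part of a solution. With a small enough subproblem tolerance, the variant needs at most

$$h\left(\frac{K^2R^2}{(P+1)\varepsilon_g^2}+\rho^2+1\right) \tag{1}$$

iterations to reach constraint violation $\varepsilon_g$ and a proportional objective error. Here $K$ and $R$ refer to the continuous variables only. Each iteration adds at most one cut and makes at most $P+1$ evaluations, all at integer feasible points. With $\varepsilon_g/2$ in place of $\varepsilon_g$ in (1), one gets the full conclusion of [4], with no objective error. For $d\ge K^2R^2/\varepsilon_g^2$, no deterministic method with $P+1$ evaluations per iteration can improve the first term of (1). In the leading term, integrality therefore costs exactly a factor $h$, and projections save exactly a factor $P+1$. For fixed $d$ and very high accuracy, the bound of [13] remains smaller.

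Several ingredients are known. Projecting a fixed centre onto an outer approximation goes back to Haugazeau, see [16], and mixed integer projections are used in [9,10]. The projections of [4] are Polyak steps [17], and summing their linearizations is a form of accuracy certificate [18]. Helly numbers of integer sets are studied in [19,20], and they bound the size of optimality certificates [21]. Our lower bound places a resisting oracle [22] on each of $h$ integer points, following the idea of the transfer theorem in [14]. The Banach space argument uses the usual reasoning for strong convergence of outer approximations, cf. [23]. The main new step is Theorem 4.3, which shows that any $h$ consecutive iterations make as much progress as one iteration would on a continuous problem.

The problem is stated in Section 2 and the algorithm in Section 3. Section 4 contains the convergence analysis, and Section 5 gives worst-case examples.

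## 2. The MINLP problem

Write $x=(z,y)\in\mathbb R^m\times E$, where $z$ contains the integer variables and $y$ the continuous ones. Unless stated otherwise, $E$ is a real Hilbert space, for example $\mathbb R^d$. We consider

$$\min\{c(x)\mid x\in L\cap Y,\ g(x)\le 0\},\qquad Y=\mathbb Z^m\times E. \tag{P}$$

The set $L$ is closed and convex, and $c(z,y)=c_z^Tz+\langle c_y,y\rangle$. The function $g:\mathbb R^m\times E\to\mathbb R$, the maximum of the nonlinear constraint functions, is convex and continuous. We assume that (P) has an optimal solution $x^*=(z^*,y^*)$, with value $v^*$. As in [4], a point $x\in L\cap Y$ is an *$\varepsilon_g$-feasible minimum* if $g(x)\le\varepsilon_g$ and $c(x)\le v^*$.

The data $L$ and $c$ are known. The function $g$ is accessed through *evaluations*, each of which returns its value and an arbitrary subgradient at one point. Put

$$L^z=\{y\mid (z,y)\in L\},\qquad Z=\{z\in\mathbb Z^m\mid L^z\neq\emptyset\}.$$

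Throughout, $K>0$ is a constant such that

$$\|\xi\|\le K\quad\text{for all } x\in L\cap Y \text{ and all } (a,\xi)\in\partial g(x), \tag{2}$$

where $a$ and $\xi$ correspond to $z$ and $y$. Then $g(z,\cdot)$ is $K$-Lipschitz on $L^z$ for each $z\in Z$. Nothing is assumed about $a$. In the setting of [4], where $L$ is a polytope, such a $K$ always exists.

Call $V\subset\mathbb Z^m$ *independent* if no $z\in\mathbb Z^m$ belongs to $\operatorname{conv}(V\setminus\{z\})$. Let $h$ be the largest size of an independent subset of $Z$. This is the Helly number of $Z$ [20], but only the definition will be used. Two distinct points that agree modulo 2 have an integer midpoint, so

$$h\le\min\{2^m,|Z|\}.$$

## 3. Standard, projected or summed cutting planes

Let $g_p$ and $(a_p,\xi_p)$ be the result of an evaluation at $(z,u_p)$. The linearization

$$\lambda_p(z',y)=g_p+a_p^T(z'-z)+\langle\xi_p,y-u_p\rangle$$

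underestimates $g$. If $(z,u_0)$ is the MILP solution, the standard cut is $\lambda_0\le0$. When the integer variables are kept fixed, the projection in [4] moves $u_p$ to $u_p-t_p\xi_p$, where $t_p=g_p/\|\xi_p\|^2$. The last accepted linearization is then used as the cut. We use instead the *summed cut*

$$\sum_p t_p\lambda_p\le0 .$$

It needs no acceptance test, and every projection contributes to its depth. We also choose the MILP solution almost as close as possible to a fixed centre. We call the result the centred PECP (CPECP) algorithm.

### 3.1. The CPECP algorithm

The data are a centre $(z^\circ,y^\circ)\in\mathbb R^m\times E$, an integer $P\ge0$, and numbers $\delta>0$ and $0<\tau<1/4$. Let

$$\Delta^2=(P+1)\delta^2,\qquad \Phi(z,y)=\|z-z^\circ\|^2+\frac{\|y-y^\circ\|^2}{\Delta^2}.$$

The algorithm keeps a relaxation $L_k$ and the objective value $U_k$ of an incumbent. Define

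$$Q_k=\{x\in L_k\mid c(x)<U_k\},\qquad \mu_k=\inf\{\Phi(x)\mid x\in Q_k\cap Y\}.$$

The steps are as follows.

- **(A)** Let $k=0$, $L_0=L$ and $U_0=+\infty$.
- **(B)** If $Q_k\cap Y=\emptyset$, STOP.
- **(C)** Find $x_k=(z_k,y_k)\in Q_k\cap Y$ with $\Phi(x_k)\le\mu_k+\tau$.
- **(D)** Apply the projection step to $x_k$, obtaining an affine function $l_k$ and a value $U_{k+1}$.
- **(E)** Let $L_{k+1}=\{x\in L_k\mid l_k(x)\le0\}$, increase $k$ by one and go to (B).

An *iteration* is one pass through (C)–(E).

When $L$ is a polytope in $\mathbb R^n$, $n=m+d$, steps (B) and (C) require only an MILP solver. The function $\Phi$ is a sum of $n$ squares of shifted and scaled variables. Replace each square by the maximum of its tangents on a grid of spacing $\sqrt{2\tau/n}$. The error in each square is at most $\tau/(2n)$, so we obtain a separable convex piecewise linear function $\Psi$ with $\Phi-\tau/2\le\Psi\le\Phi$ on $L$. With $n$ auxiliary continuous variables,

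$$\min\{c(x)\mid x\in L_k\cap Y,\ \Psi(x)\le r\} \tag{P$_k$}$$

is an MILP problem. Initially $r=0$, and $r$ is carried over between iterations.

The solver may be interrupted at any integer feasible solution with $c(x)<U_k$, and this solution is taken as $x_k$. If there is none, we say that the subproblem *fails*. We then increase $r$ by $\tau/2$ and solve again. The algorithm stops when a subproblem fails with $r\ge\bar\Phi$, where $\bar\Phi$ is an upper bound for $\Phi$ on $L\cap Y$.

### 3.2. The projection step

Let $z=z_k$, $u_0=y_k$, $U=U_k$ and $l\equiv0$, and write

$$F(U)=\{y\in L^z\mid c(z,y)<U\}.$$

For $p=0,\dots,P$ do the following.

- **(a)** Evaluate $g$ at $(z,u_p)$.
- **(b)** If $g_p>K\delta$ and $\xi_p=0$, let $l=\lambda_p$ and leave the loop.
- **(c)** If $g_p>K\delta$ and $\xi_p\ne0$, add $t_p\lambda_p$ to $l$ and let $w=u_p-t_p\xi_p$.
- **(d)** If $g_p\le K\delta$, let $\hat y$ minimize $c(z,\cdot)$ over $\{y\in L^z\mid\|y-u_p\|\le\delta\}$. Store $\bar x=(z,u_p)$ and $\hat x=(z,\hat y)$, and let $U=c(\hat x)$ and $w=u_p$. If $F(U)=\emptyset$, leave the loop.
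- **(e)** Let $u_{p+1}$ be the projection of $w$ onto the closure of $F(U)$.

The output is $l_k=l$ and $U_{k+1}=U$. The last point $u_{P+1}$ is needed only in the analysis.

The minimum in (d) exists by weak compactness. Each $u_p$ lies in the closure of the current set $F(U)$. Hence all evaluations are made in $L\cap Y$, and $U$ never increases. Unlike the projections in [4], steps (d) and (e) generally have no closed form. They are continuous convex problems in the known data, and they involve neither $g$ nor integer variables.

## 4. Convergence properties of the CPECP algorithm

The sets $Q_k$ are convex and decreasing, so $\mu_k$ is nonnegative and nondecreasing. We show that $\mu_k$ stays below $\Phi(x^*)$ until a solution has been found, and that it grows by almost one in every $h$ iterations. We begin with the validity of the cuts and the quality of the stored points.

**Lemma 4.1:** *If $U_k>v^*$, then $x^*\in Q_k\cap Y$. If $U_k\le v^*$, the stored points lie in $L\cap Y$ and satisfy*

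$$g(\hat x)\le2K\delta,\quad c(\hat x)\le v^*,\qquad g(\bar x)\le K\delta,\quad c(\bar x)\le v^*+\delta\|c_y\|. \tag{3}$$

**Proof:** Each $l_j$ is a nonnegative combination of functions that underestimate $g$. Thus $l_j(x^*)\le0$ and $x^*\in L_k$, which gives the first claim.

If $U_k\le v^*$, step (d) has been executed, and $c(\hat x)=U_k$ and $g(\bar x)\le K\delta$. The two points have the same integer part and are at distance at most $\delta$. The remaining inequalities follow from the Lipschitz continuity of $g(z,\cdot)$ and $c(z,\cdot)$. ■

The next lemma shows that one iteration removes a ball of radius $\sqrt{P+1}\,\delta$ in the continuous variables.

**Lemma 4.2:** *If $(z_k,y)\in Q_{k+1}$, then $\|y-y_k\|\ge\Delta$.*

**Proof:** Let $z=z_k$. If the loop is left in (b), then $l_k(z,\cdot)=g_p>0$. If it is left in (d), then $F(U_{k+1})=\emptyset$. In both cases no such $y$ exists. We may therefore assume that all $P+1$ rounds are completed.

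Since $U$ does not increase, $y$ belongs to every set $F(U)$ that occurs in the step. In a round of type (c), the projection in (e) does not increase the distance to $y$. Hence

$$\begin{aligned}\|u_{p+1}-y\|^2&\le\|u_p-y\|^2+2t_p\langle\xi_p,y-u_p\rangle+t_p^2\|\xi_p\|^2\\&=\|u_p-y\|^2+2t_p\lambda_p(z,y)-g_p^2/\|\xi_p\|^2\\&\le\|u_p-y\|^2+2t_p\lambda_p(z,y)-\delta^2,\end{aligned}$$

where we used $g_p>K\delta$ and (2).

In a round of type (d), the choice of $\hat y$ ensures that the new set $F(U)$ has no point within distance $\delta$ of $u_p$. Thus $\|u_{p+1}-u_p\|\ge\delta$, and the projection inequality gives

$$\|u_{p+1}-y\|^2\le\|u_p-y\|^2-\|u_{p+1}-u_p\|^2\le\|u_p-y\|^2-\delta^2 .$$

Adding over all rounds yields

$$0\le\|y_k-y\|^2+2l_k(z,y)-(P+1)\delta^2 .$$

Since $l_k(z,y)\le0$, the claim follows. ■

The weights in $\Phi$ make this radius equal to the least distance between two integer points. Repeated and distinct integer assignments then force the same progress.

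**Theorem 4.3:** *If the points $x_k,\dots,x_{k+h}$ are generated, then*

$$\mu_{k+h}\ge\mu_k+1-2\sqrt\tau .$$

**Proof:** Let $|(z,y)|^2=\|z\|^2+\|y\|^2/\Delta^2$. Every convex combination $x=\sum_i\theta_ix_i$ satisfies

$$\Phi(x)=\sum_i\theta_i\Phi(x_i)-\sum_i\theta_i|x_i-x|^2. \tag{4}$$

Suppose first that $z_i=z_j$ for some $k\le i<j\le k+h$. Since $x_j\in Q_{i+1}$, Lemma 4.2 gives $|x_i-x_j|\ge1$. Let $\theta=\sqrt\tau$ and $x=(1-\theta)x_i+\theta x_j$. Then $x\in Q_i\cap Y$, and (4) together with step (C) gives

$$\mu_i\le\Phi(x)\le(1-\theta)\mu_i+\theta\mu_j+\tau-\theta(1-\theta).$$

Therefore

$$\mu_{k+h}-\mu_k\ge\mu_j-\mu_i\ge1-\theta-\tau/\theta=1-2\sqrt\tau .$$

Suppose now that $z_k,\dots,z_{k+h}$ are distinct. These $h+1$ points of $Z$ do not form an independent set. Hence some convex combination $z=\sum_i\theta_iz_i$ is integral, with $z_i\ne z$ whenever $\theta_i>0$. The point $x=\sum_i\theta_ix_i$ lies in $Q_k\cap Y$, and $|x_i-x|\ge\|z_i-z\|\ge1$ whenever $\theta_i>0$. By (4),

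$$\mu_k\le\Phi(x)\le\mu_{k+h}+\tau-1 .$$

As $\tau\le2\sqrt\tau$, the claim holds in this case too. ■

It remains to justify the use of interrupted MILP solves.

**Lemma 4.4:** *Let $L$ be a polytope and let the subproblems $(P_k)$ be used. Then every $x_k$ satisfies (C), and the algorithm stops only if $Q_k\cap Y=\emptyset$. At most $\lceil2\bar\Phi/\tau\rceil+1$ subproblems fail.*

**Proof:** If $r>0$, a subproblem has already failed with the value $r-\tau/2$. Since the sets $Q_k$ decrease, $\Phi\ge\Psi>r-\tau/2$ on $Q_k\cap Y$. Thus $\mu_k\ge r-\tau/2$, which also holds for $r=0$. Consequently

$$\Phi(x_k)\le\Psi(x_k)+\tau/2\le r+\tau/2\le\mu_k+\tau .$$

For $r\ge\bar\Phi$ the constraint $\Psi\le r$ is redundant, so a failure means that $Q_k\cap Y=\emptyset$. Each failure occurs at a new multiple of $\tau/2$, which gives the count. ■

These results combine to give the main theorem.

**Theorem 4.5:** *Suppose that (P) has an optimal solution $x^*$ and that (2) holds. Let $\|y^*-y^\circ\|\le R$ and $\|z^*-z^\circ\|\le\rho$. After at most*

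$$N=h\left(\left\lfloor\frac{1}{1-2\sqrt\tau}\left(\frac{R^2}{(P+1)\delta^2}+\rho^2\right)\right\rfloor+1\right) \tag{5}$$

*iterations, and at most $(P+1)N$ evaluations, the points stored by the CPECP algorithm satisfy (3). In particular:*

1. *If $\delta=\varepsilon_g/(2K)$, then $\hat x$ is an $\varepsilon_g$-feasible minimum.*
2. *If $\delta=\varepsilon_g/K$, then $g(\bar x)\le\varepsilon_g$ and $c(\bar x)\le v^*+\varepsilon_g\|c_y\|/K$.*

*If moreover $\Phi\le\bar\Phi<\infty$ on $L\cap Y$, the algorithm stops after at most $h(\lfloor\bar\Phi/(1-2\sqrt\tau)\rfloor+1)$ iterations, and (3) holds when it does.*

**Proof:** If the algorithm stops at index $k$, then $x^*\notin Q_k$. Lemma 4.1 then gives $U_k\le v^*$ and (3).

Suppose that $N$ iterations are completed and $U_N>v^*$. Then $x^*\in Q_N\cap Y$, so $x_N$ is generated and $\mu_N\le\Phi(x^*)$. Applying Theorem 4.3 a total of $N/h$ times gives

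$$\mu_N\ge\frac Nh(1-2\sqrt\tau)>\frac{R^2}{\Delta^2}+\rho^2\ge\Phi(x^*),$$

a contradiction. Hence $U_N\le v^*$, and (3) holds from then on.

For the last claim, note that $\mu_k\le\bar\Phi$ whenever $Q_k\cap Y\neq\emptyset$, and argue in the same way. ■

For small enough $\tau$, the factor $1/(1-2\sqrt\tau)$ does not change the integer part in (5). Case 2 then gives (1). If $P+1\ge R^2/\delta^2$, the bound for such $\tau$ is at most $h(\rho^2+2)$, whatever the accuracy.

For a polytope and $\tau=1/16$, Lemma 4.4 shows that at most $h(2\bar\Phi+1)+32\bar\Phi+2$ MILP problems are posed in all. At most $32\bar\Phi+2$ of them have to be solved to completion, and this number does not involve $h$.

When $L$ is bounded, $K$ need not be known in case 1. The proofs use it only through $\|\xi_p\|\le K$ and $g(\hat x)\le2K\delta$. One may test the first inequality at each evaluation and the second at the stop, and restart with a doubled guess if a test fails. Every run is finite, and no restart occurs once the guess satisfies (2).

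If only finite termination is wanted, the Hilbert structure can be dropped. A norm $|\cdot|$ is *locally uniformly rotund* if $|y_j|\to|y|$ and $|y_j+y|\to2|y|$ imply $y_j\to y$. By Troyanski's theorem [24], the closed linear span of a weakly compact subset of a Banach space has an equivalent norm of this kind.

**Theorem 4.6:** *Let $E$ be a Banach space, let (P) have an optimal solution, and let (2) hold in the dual norm. Suppose that $Z$ is finite and that each $L^z$, $z\in Z$, is weakly compact. Then there is a projection step, using finitely many evaluations and cuts, with which the algorithm stops at an $\varepsilon_g$-feasible minimum within $|Z|$ iterations. The points $x_k\in Q_k\cap Y$ may be chosen arbitrarily.*

**Proof:** Let $z=z_k$, and let $|\cdot|$ be an equivalent locally uniformly rotund norm on the closed span of $L^z$. Every linearization computed in the step is added as a cut. Let $f(y)$ be the current maximum of these linearizations at $(z,y)$, initially $-\infty$. Let $u$ minimize $c(z,\cdot)$ on $L^z$, with value $s_0$. For $i=0,1,\dots$ do the following.

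- While $S=\{y\in L^z\mid c(z,y)\le s_i,\ f(y)\le\varepsilon_g/2\}$ is nonempty, evaluate $g$ at $(z,y)$, where $y$ minimizes $|\cdot|$ on $S$. If $g(z,y)\le\varepsilon_g$, make $(z,y)$ the incumbent if it improves $U$, and end the step.
- When $S$ is empty, let $s_{i+1}=\min\{c(z,y)\mid y\in L^z,\ f(y)\le0\}$. If this problem is infeasible, end the step.

All the minima exist by weak compactness. Each $s_i$ is a lower bound for $c(z,\cdot)$ on the points of $L^z$ that satisfy the cuts. Hence either ending leaves no point with integer part $z$ in $Q_{k+1}$. The cuts are valid, so $U\le v^*$ when the algorithm stops. It remains to show that the step ends.

Suppose that a while-loop is infinite, with sets $S_j$ and points $y_j$. The norms $|y_j|$ increase to a finite limit $\sigma$. The sets $\{y\in S_j\mid |y|\le\sigma\}$ are nested, nonempty and weakly compact, so they have a common point $y$. By minimality, both $|y|$ and $|(y_j+y)/2|$ lie between $|y_j|$ and $\sigma$. Hence $y_j\to y$. However, the linearization at $y_j$ exceeds $\varepsilon_g$ at $y_j$ and is at most $\varepsilon_g/2$ at $y$. Thus $\|y_j-y\|>\varepsilon_g/(2K)$, a contradiction.

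Finally, choose $\theta\in(0,1)$ with $\theta g(z,u)\le\varepsilon_g/2$. If $y$ attains $s_{i+1}$, then $f((1-\theta)y+\theta u)\le\varepsilon_g/2$. Since $S$ is empty, this point has objective value above $s_i$, that is,

$$(1-\theta)(s_{i+1}-s_0)>s_i-s_0 .$$

So $s_1>s_0$, and $s_i-s_0$ grows geometrically. As $c(z,\cdot)$ is bounded on $L^z$, only finitely many values of $i$ occur. ■

## 5. Worst-case examples

We first show that the algorithm of [4] has no dimension-free bound. We then show that the leading term in Theorem 4.5 and the compactness assumption in Theorem 4.6 are best possible.

### 5.1. An example for the original algorithm

Let $m=0$, $L=[-d^{-1/2},d^{-1/2}]^d$, $c=0$ and $\varepsilon_g=1/4$. By Hoeffding's inequality, at most $2^de^{-d/8}$ vertices of $L$ differ from a given vertex in at most $d/4$ coordinates. A greedy choice therefore gives $J\ge e^{d/8}$ vertices $w_1,\dots,w_J$ with $\|w_j\|=1$ and $\langle w_i,w_j\rangle<1/2$ for $i\ne j$. Let

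$$g(y)=\max_j\,\langle w_j,y\rangle-\tfrac12 ,$$

and let each evaluation return the gradient of a maximal term. Every linearization is then one of the $J$ terms, and only term $j$ is positive at $w_j$.

In [4], a projected cut is accepted only if it cuts off the MILP solution. If that solution is $w_j$, the cut is therefore $\langle w_j,y\rangle\le1/2$, whatever the number and directions of the projections. The points $w_i$ not yet visited remain optimal vertices of the subproblem. The solver may thus return $w_1,\dots,w_J$ in turn, and none of them is $\varepsilon_g$-feasible.

Hence PECP can take $e^{d/8}$ iterations for every $P$. The CPECP algorithm with $y^\circ=0$, $K=1$, $\delta=1/8$ and $\tau=1/16$ stops within 129 iterations for every $d$.

### 5.2. Problems that are hard for every method

A *method* now means any deterministic procedure that knows $L$, $c$ and the constants, and that learns about $g$ only from evaluations. It may evaluate anywhere, also at noninteger points and outside $L$.

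**Theorem 5.1:** *Let $K,R,\varepsilon_g>0$, $T=K^2R^2/\varepsilon_g^2$ and $d\ge T$. Let $c=0$ and $L=W\times D$, where $W\subset\mathbb R^m$ and $D\subset\mathbb R^d$ are closed and convex, $Z=W\cap\mathbb Z^m\ne\emptyset$, and $D$ contains the ball $\|y\|\le R$. Consider all convex $g$ that are $K$-Lipschitz in $y$ and for which (P) has a feasible point with $\|y\|\le R$. A method that always returns $x\in L\cap Y$ with $g(x)\le\varepsilon_g$ needs at least $h\lceil T\rceil-1$ evaluations in the worst case.*

**Proof:** Let $s=\lceil T\rceil-1$. Since $s<T$, there is $\eta>\varepsilon_g$ with $\eta\sqrt s\le KR$. Put $M=\eta+KR$, and let $V\subset Z$ be independent with $|V|=h$.

Each $v\in V$ is a vertex of $\operatorname{conv}V$. So there is an affine function $\alpha_v$ with $\alpha_v(v)=0$ and $\alpha_v\le-2M$ on $V\setminus\{v\}$. The set $\mathbb Z^m\setminus V$ has positive distance from $\operatorname{conv}V$. Define

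$$q(z)=\max\Big\{M'\operatorname{dist}(z,\operatorname{conv}V),\ \max_{v\ne v'}\tfrac12\big(\alpha_v(z)+\alpha_{v'}(z)\big)+M\Big\},$$

with $M'>0$ so large that $q\ge M$ on $\mathbb Z^m\setminus V$. The second term is omitted if $h=1$. The function $q$ is convex and vanishes on $V$. Let

$$b(z,y)=q(z)+K(\|y\|-R).$$

Give each $z\in\mathbb R^m$ an *owner*, namely a point $v\in V$ that maximizes $\alpha_v(z)$. Each $v\in V$ owns itself. A *piece of $v$* is a function

$$\pi(z,y)=\eta+\alpha_v(z)+K\langle e,y\rangle,\qquad\|e\|\le1 .$$

If $v$ is not the owner of $z$, then $\alpha_v(z)\le q(z)-M$. In that case every piece of $v$ satisfies

$$\pi(z,y)\le b(z,y)\quad\text{for all } y. \tag{6}$$

Let $(z_j,y_j)$ be the $j$th evaluation point, and let $v$ be the owner of $z_j$. We create a piece $\pi_j$ of $v$ with vector $e_j$ as follows. If $v$ has fewer than $s$ pieces, choose among the coordinates not yet used for $v$ one in which $y_j$ is largest in absolute value. Let $e_j$ be the corresponding unit vector, signed so that $\langle e_j,y_j\rangle\ge0$. Otherwise let $e_j=0$. We answer with the value and a subgradient of

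$$G_j=\max\{b,\pi_1,\dots,\pi_j\}.$$

These convex functions are $K$-Lipschitz in $y$ and have three properties.

*The answers remain valid.* Let $i>j$. If $\pi_i$ and $\pi_j$ belong to the same point of $V$, then $\langle e_i,y_j\rangle\le\langle e_j,y_j\rangle$ by construction. Otherwise (6) applies. In both cases $\pi_i(z_j,y_j)\le G_j(z_j,y_j)$. Thus $G_i\ge G_j$ with equality at $(z_j,y_j)$, so the $j$th answer is also valid for $G_i$.

*If $z_j\in\mathbb Z^m$, then $G_j(z_j,y_j)\ge\eta$.* For $z_j\notin V$ we have $b(z_j,y_j)\ge M-KR=\eta$. For $z_j\in V$ we have $\pi_j(z_j,y_j)\ge\eta$.

*If $j<h(s+1)$, then $G_j$ belongs to the class.* Some $v\in V$ has at most $s$ pieces, and their vectors are orthonormal. Let $y$ be $-\eta/K$ times the sum of these vectors. Then $\|y\|\le\eta\sqrt s/K\le R$, so $b(v,y)\le0$. The pieces of $v$ vanish at $(v,y)$, and the other pieces are nonpositive there by (6).

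Now suppose that a method never uses more than $h(s+1)-2$ evaluations. By the first and third properties, it returns a point within that number when given the answers above. Treat this point as one more evaluation point, with index $j<h(s+1)$. Then $g=G_j$ belongs to the class and agrees with all the answers. Its value at the returned point is at least $\eta>\varepsilon_g$, a contradiction. ■

Together with Theorem 4.5, this determines the complexity up to an additive term independent of $K$, $R$, $\varepsilon_g$ and $d$.

**Corollary 5.2:** *Let $L$, $T$ and $d$ be as in Theorem 5.1, and let $Z$ lie in a ball of radius $\rho$. Consider all problems (P) over $L$ in which $g$ is $K$-Lipschitz in $y$ and some optimal solution has $\|y^*\|\le R$. Let $N_P$ be the least worst-case number of iterations in which a method with at most $P+1$ evaluations per iteration finds $x\in L\cap Y$ with $g(x)\le\varepsilon_g$ and $c(x)\le v^*+\varepsilon_g\|c_y\|/K$. Then*

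$$\frac{hT-1}{P+1}\le N_P\le\frac{hT}{P+1}+h(\rho^2+1).$$

*For finding an $\varepsilon_g$-feasible minimum, the same bounds hold with $4T$ in place of $T$ on the right.*

**Proof:** The lower bound follows from Theorem 5.1. For the upper bounds, apply Theorem 4.5 with $y^\circ=0$, with $z^\circ$ the centre of the ball, and with $\tau$ small enough. Since $R$ and $\rho$ are known, the run can be ended after $N$ iterations. ■

### 5.3. Problems on which no method can stop

For unbounded $L$, Theorem 4.5 finds a solution but does not assert that the algorithm stops. Without a known bound $R$ this is unavoidable. In fact, Theorem 4.6 has a converse already for one binary variable.

**Theorem 5.3:** *Let $D$ be a nonempty closed convex subset of a Banach space $E$, and let $L=[0,1]\times D$, $c(z,y)=z$ and $\varepsilon_g>0$. If $D$ is not weakly compact, there is a $K$ for which no method stops with an $\varepsilon_g$-feasible minimum on every solvable problem (P) satisfying (2).*

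**Proof:** We first construct a family $\mathcal F$ of $K$-Lipschitz affine functions on $E$ with two properties. Its supremum $\varphi$ is finite and at least $4\varepsilon_g$ everywhere. Any finitely many of its members are simultaneously below $\varepsilon_g$ at some point of $D$.

If $D$ is unbounded, the uniform boundedness principle gives $\xi\in E^*$ that is unbounded above on $D$. Take $K=\|\xi\|$ and the functions $4\varepsilon_g-t\langle\xi,y\rangle$ with $0<t\le1$.

If $D$ is bounded, its weak\* closure in $E^{**}$ contains a point $y^{**}\notin E$, since otherwise $D$ would be weakly compact. Take $K=4\varepsilon_g/\operatorname{dist}(y^{**},E)$ and the functions $\langle\xi,y-y^{**}\rangle$ with $\xi\in E^*$, $\|\xi\|\le K$. Then $\varphi(y)=K\|y-y^{**}\|\ge4\varepsilon_g$. The second property holds because $y^{**}$ lies in the weak\* closure of $D$.

Fix $y^\circ\in D$ and put $M=\varphi(y^\circ)$. For the $j$th evaluation point $(z_j,y_j)$, $j\ge1$, choose $f_j\in\mathcal F$ with $f_j(y_j)\ge\varphi(y_j)-2^{-j}\varepsilon_g$. Let

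$$\pi_j=f_j-2\varepsilon_g+2^{1-j}\varepsilon_g,\qquad G_j(z,y)=\max_{i\le j}\pi_i(y)-Mz,$$

and answer according to $G_j$. For $i>j$,

$$\pi_i(y_j)\le\varphi(y_j)-2\varepsilon_g+2^{-j}\varepsilon_g\le\pi_j(y_j).$$

So the answers are valid for all later $G_i$ and for $G_\infty=\sup_jG_j$. All these functions satisfy (2) and make $(1,y^\circ)$ feasible. The objective takes only two values on $L\cap Y$, so the corresponding problems are solvable.

If the method never stops, it fails on $G_\infty$. If it returns $(z,y)$, treat this as one more evaluation point, with index $j$, and take $g=G_j$. Since $\pi_i\le f_i-\varepsilon_g$, the second property of $\mathcal F$ gives $v^*=0$. An output with $z=1$ is therefore wrong. An output with $z=0$ is also wrong, because $g(0,y)\ge\pi_j(y)>\varepsilon_g$. ■

## 6. Conclusions

With a centred choice of MILP solution and a projection step that sums its linearizations, the finite convergence theorem of [4] becomes an explicit bound. The bound is independent of the number of continuous variables and holds without compactness. When a proportional objective error is allowed and $d\ge K^2R^2/\varepsilon_g^2$, its leading term is optimal among deterministic methods for every number of projections. For the exact conclusion of [4], the leading term is optimal within a factor 4. We have not determined whether this factor is necessary, and we do not claim that the additive term $h\rho^2$ is best possible. The algorithm has not been tested numerically.
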